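\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\setcitestyle{authoryear,round}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bits}{\{0,1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\MinIP}{MinIP}

\title{One Softmax Head Costs Superpolynomial Feature Rank:\\
Tight Bounds for Signed Kernel Attention with Many Heads and an MLP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can more heads, signed features, or an MLP let a kernel-attention layer replace
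softmax at polynomial cost? We study Min-IP on $n$ tokens of $m$ bits, which
one softmax head solves with $m$-dimensional scores. For
$\log n\le m\le n^\delta$, where $\delta>0$ is a constant, we determine the
necessary total feature rank $R$ up to a constant factor in the exponent.
With $H\le n^\delta$ heads and affine mixing,
\[
 \log R=\Theta\bigl(\min\{m,\ \sqrt{m\log n}+m\sqrt{(\log n)/H}\}\bigr).
\]
If the heads pass $D\le n^\delta$ numbers to a fixed-depth ReLU or rational
network of size $n^\delta$, then
\[
 \log R=\Theta\bigl(\min\{m,\ \sqrt{m\log n}+m(\log n)/D\}\bigr).
\]
The lower bounds are unconditional. They allow signed kernels, arbitrary
position-dependent feature maps, unbounded weights, and exact real arithmetic.
In this range, polynomially many features therefore suffice exactly when
$m=O(\log n)$. For larger $m$ the layer fails even when its summary is far
larger than the whole context. The proof shows that correctness forces sharp
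jumps in the kernel, and that a low-rank kernel has few such jumps.
\end{abstract}

\section{Introduction}

Kernel attention replaces the exponential in softmax by an inner product of
feature vectors \citep{katharopoulos,performer}. The context can then be summed
once and reused by every query. The cost is linear in the number of tokens and
in the number of features, so the method is useful only if few features
suffice.

Most lower bounds for these models count memory: a small summary cannot
remember a long context \citep{based,ye}. Such arguments stop at the size of the
input. They leave open whether a polynomially large feature map can do
everything that a softmax head does.

\citet{opazo} found a different obstacle using \emph{Min-IP}. Given Boolean
sources $y_1,\ldots,y_n\in\bits^m$ and a query $x\in\bits^m$, the target is
\begin{equation}
 \MinIP(x;y_1,\ldots,y_n)=\min_{1\le j\le n}\ip{x}{y_j}.
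 \label{eq:task}
\end{equation}
One softmax head solves this task. Opazo proved that one nonnegative kernel
head needs $2^{\Omega(m)}$ features on three tokens, and extended the bound to
a fixed number $H$ of heads and to one head with a fixed-degree polynomial
readout. The multihead exponent is $m/2^{\Theta(H\log H)}$, which gives nothing
for $\log m$ heads. Signed kernels and ReLU readouts lie outside the argument,
and at length three a ReLU readout does reduce the rank to one. The separation
could thus have been a consequence of leaving out standard components.

We show that it persists in long contexts when all these components are
present. The number of heads and the size of the readout may be a fixed power
of $n$. The layer still needs $2^{\Omega(\sqrt{m\log n})}$ features, and this
many suffice. We also find the exact order of the exponent for every smaller
number of heads.

\paragraph{Contributions.}
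\begin{itemize}
\item A tight tradeoff between heads and feature rank under affine mixing.
The exponent stays of order $m$ up to $\log n$ heads, falls as $1/\sqrt H$, and
stops falling at $m$ heads (Theorem~\ref{thm:heads}).
\item A tight tradeoff for fixed-depth nonlinear readouts. They reach the same
floor of $\sqrt{m\log n}$ with fewer heads, and cannot go below it
(Theorem~\ref{thm:mlp}).
\item A proof that both remaining restrictions matter for testing
orthogonality. The rank becomes quasipolynomial with $O(nm)$ heads, or with one
head and a readout of polylogarithmic depth (Theorem~\ref{thm:limits}).
\end{itemize}

\section{Task and architecture}
\label{sec:setup}

\subsection{Min-IP and the orthogonality test}

An input has $n$ sources followed by one query. We call $\ip xy$ the
\emph{overlap} of $y$. No overlap exceeds $\ip xx$, so including the query in
the minimum in \eqref{eq:task} changes nothing. A model \emph{solves Min-IP} if
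its error at the query is below $1/2$ on every input. It \emph{tests
orthogonality} if its output is always within $1/3$ of $\one[\MinIP>0]$.
Correctness is required at one length and one position, so the lower bounds
apply to both causal and unmasked layers. We write $\log$ for the base-two
logarithm.

\subsection{Signed kernel attention}

Give the query's own position the index $0$, with $y_0=x$. At position $j$,
head $h\in[H]$ has a kernel and a value map
\[
 \alpha_{h,j}(x,y)=\ip{\phi_{h,j}(x)}{\psi_{h,j}(y)},\qquad
 \phi_{h,j},\psi_{h,j}:\bits^m\to\R^{r_h},\qquad
 v_{h,j}:\bits^m\to\R^{d_h}.
\]
These maps are arbitrary, and kernel entries may have either sign. The head
forms a numerator and a denominator,
\[
 S_h=\sum_{j=0}^n\alpha_{h,j}(x,y_j)v_{h,j}(y_j),\qquad
 Z_h=\sum_{j=0}^n\alpha_{h,j}(x,y_j).
\]
The \emph{total feature rank} is $R=\sum_hr_h$. The \emph{width}
$D=\sum_h(d_h+1)$ counts the numbers that reach the query. Arithmetic is exact.

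\subsection{Two classes of readout}

An \emph{affine layer} outputs
\begin{equation}
 \beta(x)+\sum_{h=1}^H w_h(x)^\top S_h/Z_h,
 \label{eq:affine}
\end{equation}
where $\beta$ and $w_h$ are arbitrary and each $Z_h$ is nonzero on every input.
Its value dimensions are unrestricted. This is the multihead model of
\citet{opazo} with the sign condition removed.

An \emph{algebraic readout of depth $L$ and size $W$} is a circuit whose inputs
are the $D$ coordinates of $(S_h,Z_h)_h$. It has $L$ layers of at most $W$
units, and one unit is the output. A unit computes either $f/g$ or $\one[f>0]$,
where $f$ and $g$ are real polynomials of degree at most $W$ in the inputs and
the units of earlier layers. No input sequence may cause a division by zero.
The whole circuit may depend arbitrarily on $x$.

Since $\operatorname{ReLU}(f)=f\cdot\one[f>0]$, this class contains normalized
or unnormalized heads followed by a ReLU network of fixed depth. It also allows
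residual connections, gated products, and piecewise-polynomial activations.

\section{A square-root law for heads}
\label{sec:heads}

\begin{theorem}[Heads against feature rank]
\label{thm:heads}
There is an absolute constant $\delta>0$ with the following property. Let $n$
be sufficiently large, $\log n\le m\le n^\delta$, and $1\le H\le n^\delta$. The
least total feature rank $R$ of an affine layer that solves Min-IP with at most
$H$ heads satisfies
\[
 \log R=\Theta\left(\min\left\{m,\ \sqrt{m\log n}
        +m\sqrt{\frac{\log n}{H}}\right\}\right).
\]
The upper bound is attained with positive kernels and position-independent
maps. The bound $\log R=\Omega(\sqrt{m\log n})$ already holds for testing
orthogonality.
\end{theorem}

Signs and positional maps therefore change the exponent by at most a constant
factor. The general construction uses $2^m$ value coordinates. For $H\ge m$,
scalar values suffice if the query position has its own maps.

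\paragraph{Comparison with dense attention.}
Take softmax scores $-\ln(2n+2)\ip{x}{y_j}$ and values $y_j$, and read out the
inner product with $x$. This solves Min-IP, and its kernel has rank $2^m$
\citep{opazo}. Evaluating it at all positions takes $O(n^2m)$ operations.
For $m=C\log n$ and $m\le H\le n^\delta$, Theorem~\ref{thm:heads} gives
\[
 R=n^{\Theta(\sqrt C)}.
\]
If $C$ tends to infinity, writing out the features of a single token takes
superpolynomial time.

\subsection{Why a long context forces jumps}

Fix a query and an overlap level. Call a token \emph{worse} if its overlap
exceeds this level by at least two. We fill a small fraction of the context
with worse tokens, chosen so that every denominator is large compared with the
effect of any further worse token.

Now insert tokens at the chosen level. The output must drop after one insertion
and stay low after many more. If the insertions barely move the denominators,
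then clearing denominators gives a degree-$H$ polynomial that approximates OR
on $5H^2$ bits. No such polynomial exists. Hence, at most positions, every
token at this level affects some denominator $n^{\Omega(1)}$ times more than
any worse token can. We say that the kernel of that head \emph{jumps} at this
level. There are $\Omega(m)$ levels, so some head has at least
$\max\{1,\Omega(m/H)\}$ jumps.

\subsection{Why low rank permits few jumps}

For a typical query, average the square of a rank-$r$ kernel over all keys with
a given overlap. The result is very close to a polynomial of degree
$d=O(\log r)$ in the overlap. We prove that such a polynomial has
\begin{equation}
 O\left(\frac{d^2}{m\log\Gamma}\right)
 \label{eq:jump-count}
\end{equation}
jumps by a factor $\Gamma$, wherever the jumps are placed. Taking
$\Gamma=n^{\Omega(1)}$ gives both terms of the lower bound.

To prove \eqref{eq:jump-count}, choose $d+1$ interpolation nodes that maximize
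a weighted Vandermonde product. Lengthening the available interval by one lets
the nodes move across the jumps, which gains a factor $\Gamma^{\Omega(1)}$ for
each jump. This can be repeated $\Omega(m)$ times. Doubling the interval,
however, gains only $2^{O(d^2)}$. Appendix~\ref{app:jumps} gives the argument,
and Appendix~\ref{app:affine} completes the lower bound.

For the upper bound, divide the overlaps into $H$ consecutive windows and give
one window to each head. A single polynomial provides all the jumps in a window
(Appendix~\ref{app:upper-affine}).

\section{Nonlinear readouts}
\label{sec:mlp}

A ReLU unit can distinguish one insertion from none, so the OR argument no
longer applies. Some restriction is necessary, because an unrestricted real
decoder solves Min-IP at rank one \citep{opazo}. Fixed depth and a size bound
are enough.

\begin{theorem}[Width against feature rank]
\label{thm:mlp}
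For every $L\ge2$ there is $\delta=\delta(L)>0$ with the following property.
Let $n$ be sufficiently large, $\log n\le m\le W\le n^\delta$, and
$2\le D\le n^\delta$. Consider layers of width at most $D$ with an algebraic
readout of depth $L$ and size $W$. The least total feature rank $R$ of such a
layer solving Min-IP satisfies
\[
 \log R=\Theta_L\left(\min\left\{m,\ \sqrt{m\log n}
        +\frac{m\log n}{D}\right\}\right).
\]
The upper bound is attained with scalar values and one hidden layer of $m$
threshold units, which can be replaced by $2m$ ReLU units. The bound
$\log R=\Omega_L(\sqrt{m\log n})$ already holds for testing orthogonality.
\end{theorem}

An MLP reaches the floor with about $\sqrt{m\log n}$ heads, while affine mixing
needs about $m$. The saving arises because the MLP can form a different linear
combination of the heads at each level.

\subsection{Making the readout locally constant}

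The context contributes a sum of vectors in $\R^D$, one from each position. The
readout cuts this space into regions along algebraic hypersurfaces. Its weights
are unbounded, so we cannot use a Lipschitz estimate. The vectors at different
positions may also have unrelated directions and scales.

The main tool, Lemma~\ref{lem:stable}, needs no assumption on either. Given any
polynomial of degree $P$ on $\R^D$ and any factor $\Lambda$, it fixes the tokens
at $(2DP\Lambda)^{O(1)}$ positions. The polynomial then has constant sign on a
convex neighborhood of the resulting sum. This neighborhood is $\Lambda$ times
as large as the effect of a remaining token.

We apply the lemma to each layer of the readout, using only worse tokens. The
decision ``the minimum is above this level'' becomes constant on such a
neighborhood. A token at the chosen level must therefore move the sum out of
it. This forces a jump in a linear combination of features, and
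\eqref{eq:jump-count} gives the floor. The same fact makes the volume spanned
by the available vectors grow by $n^{\Omega(1)}$ at most levels. Low rank bounds
the total growth, which gives the term $m(\log n)/D$
(Appendix~\ref{app:algebraic}).

\paragraph{Sliding windows.}
The proofs allow the contribution of the query position to be any function of
$x$. They therefore also cover a layer with unrestricted kernels on a fixed set
of at most $n/2$ sources: fix the tokens there and use the other positions.
In particular, adding a softmax window over half the context changes only the
constants in the lower bounds of Theorems~\ref{thm:heads} and~\ref{thm:mlp}.

\section{Where the separation ends}
\label{sec:limits}

Say that an affine layer has \emph{readout mass} at most $B\ge1$ if
$\sum_h\max_{j,y}|w_h(x)^\top v_{h,j}(y)|\le B$ for every $x$.

\begin{theorem}[Limits on heads and depth]
\label{thm:limits}
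Let $n$ be sufficiently large and $\log n\le m\le n^{1/8}$.
\begin{enumerate}
\item[(a)] Fix $\varepsilon>0$. Both lower bounds of Theorem~\ref{thm:heads}
hold for affine layers with nonnegative kernels and $HB\le n^{1-\varepsilon}$,
with constants depending on $\varepsilon$.
\item[(b)] An affine layer with $O(nm)$ nonnegative heads and $B=1$ tests
orthogonality with $\log R=O(\log^3n)$.
\item[(c)] One head of width two, followed by an algebraic readout of size one
and depth $(\log n)^{O(1)}$, tests orthogonality with
$\log R=(\log n)^{O(1)}$.
\end{enumerate}
\end{theorem}

For example, let $m=2^{\lceil\sqrt{\log n}\rceil}$ and consider nonnegative
layers with $B=1$. Testing orthogonality with $n^{1-\varepsilon}$ heads needs
$2^{\Omega(\sqrt m)}$ features. With $n^{1+o(1)}$ heads, quasipolynomially many
suffice. The transition occurs at about one head per token, where evaluating
all heads at all positions already takes essentially quadratic time.

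\section{Related work}

The closest work is \citet{opazo}. We take from it the task, the feature-rank
measure, and the idea that correctness forces some head to prefer a good key to
all worse keys. Table~\ref{tab:compare} compares the guarantees. Its bounds
apply at very short lengths, which ours do not cover.

\begin{table}[ht]
\centering
\caption{Feature rank for Min-IP in one attention layer.}
\label{tab:compare}
\begin{tabular}{@{}llllll@{}}
\toprule
Work & Kernels & Heads & Readout & Length & $\log R$\\
\midrule
\citet{opazo} & nonnegative & fixed $H$ & affine & $H+2$ & $\Theta_H(m)$\\
\citet{opazo} & nonnegative & one & fixed degree $d$ & $d+2$ & $\Theta_d(m)$\\
Theorem~\ref{thm:heads} & signed & up to $n^\delta$ & affine & $n+1$
 & tight for each $H$\\
Theorem~\ref{thm:mlp} & signed & width up to $n^\delta$ & ReLU, rational & $n+1$
 & tight for each $D$\\
\bottomrule
\end{tabular}
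\end{table}

\citet{hsu} clear attention denominators to bound the number of heads, and
\citet{rajaraman} prove a head hierarchy for parity. \citet{amsel} trade heads
against the rank of softmax score matrices. Memory bounds for recurrent models
are known at finite precision \citep{based,ye} and for real states
\citep{arda}, and \citet{kozachinskiy} use VC dimension to treat one softmax
layer in exact arithmetic. These memory and VC bounds are at most polynomial in
the input size. \citet{zweig} prove an exponential width bound for sum pooling,
for analytic networks on complex inputs. \citet{almanyu} exclude all truly
subquadratic algorithms for related similarity tasks, assuming the Strong
Exponential Time Hypothesis. Our model is narrower than theirs, and our bounds
are unconditional and superpolynomial.

Several ingredients come from the polynomial method. Averaging a low-rank
matrix over overlap classes follows \citet{razborov03}. The degree bound for OR
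is due to \citet{nisan}. The quantity $\sqrt{m\log\Gamma}$ is the degree of OR
at error $1/\Gamma$ \citep{bcwz}, and corresponds to one jump in
\eqref{eq:jump-count}. Our bound for many jumps uses weighted Fekete points, a
classical tool \citep{saff}. Sign-rank bounds \citep{razborovsherstov} do not
seem to reach our range directly: clearing $H$ denominators can raise the rank
to the power $H$, while there are only $2^m$ queries.

The constructions adapt known devices. These are small-error Chebyshev
approximants \citep{bcwz,sherstov}, their sums over a database \citep{acw}, and
rank reduction by sampling \citep{lee}. Parts (b) and (c) of
Theorem~\ref{thm:limits} use probabilistic polynomials \citep{razborov87,brs}
and modulus amplification \citep{beigeltarui}.

\section{Limitations and conclusion}

The results concern worst-case accuracy in one attention layer whose keys and
values depend only on a token and its position. They do not cover stacked
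attention layers or input-dependent recurrent gates. The readout must be
piecewise rational, so exact exponential activations and square roots are not
included. The constants $\delta$ are small, and we have not optimized them. We
do not know whether Theorem~\ref{thm:limits}(a) extends to unbounded readouts,
or what rank Min-IP needs with more heads than tokens.

Within this model, the order of the exponent is now determined. Additional
heads and an MLP lower it from $m$ to $\sqrt{m\log n}$ and no further. Once
tokens carry more than $O(\log n)$ bits, a polynomial feature map has room to
store the context but cannot reproduce the comparison made by one softmax head.

\begin{thebibliography}{99}
\small
\bibitem[Alman et~al.(2016)]{acw}
J.~Alman, T.~M. Chan, and R.~Williams. Polynomial representations of threshold
functions and algorithmic applications. \emph{FOCS}, 2016.
\bibitem[Alman and Yu(2025)]{almanyu}
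J.~Alman and H.~Yu. Fundamental limitations on subquadratic alternatives to
transformers. \emph{ICLR}, 2025.
\bibitem[Amsel et~al.(2024)]{amsel}
N.~Amsel, G.~Yehudai, and J.~Bruna. On the benefits of rank in attention
layers. arXiv:2407.16153, 2024.
\bibitem[Arda et~al.(2026)]{arda}
E.~Arda, S.~Cayci, and A.~Eryilmaz. A comparative analysis of attention versus
state-space models for in-context learning. arXiv:2609.32341, 2026.
\bibitem[Arora et~al.(2024)]{based}
S.~Arora et~al. Simple linear attention language models balance the
recall-throughput tradeoff. \emph{ICML}, 2024.
\bibitem[B\'ar\'any(1982)]{barany}
I.~B\'ar\'any. A generalization of Carath\'eodory's theorem. \emph{Discrete
Mathematics}, 40, 1982.
\bibitem[Beigel et~al.(1991)]{brs}
R.~Beigel, N.~Reingold, and D.~Spielman. The perceptron strikes back.
\emph{Structure in Complexity Theory}, 1991.
\bibitem[Beigel and Tarui(1994)]{beigeltarui}
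R.~Beigel and J.~Tarui. On ACC. \emph{Computational Complexity}, 4, 1994.
\bibitem[Buhrman et~al.(1999)]{bcwz}
H.~Buhrman, R.~Cleve, R.~de~Wolf, and C.~Zalka. Bounds for small-error and
zero-error quantum algorithms. \emph{FOCS}, 1999.
\bibitem[Choromanski et~al.(2021)]{performer}
K.~Choromanski et~al. Rethinking attention with Performers. \emph{ICLR}, 2021.
\bibitem[Hsu and Xu(2026)]{hsu}
D.~Hsu and M.~Xu. Attention-based representations for multi-task computation.
arXiv:2608.04243, 2026.
\bibitem[Katharopoulos et~al.(2020)]{katharopoulos}
A.~Katharopoulos, A.~Vyas, N.~Pappas, and F.~Fleuret. Transformers are RNNs:
Fast autoregressive transformers with linear attention. \emph{ICML}, 2020.
\bibitem[Kozachinskiy et~al.(2025)]{kozachinskiy}
A.~Kozachinskiy et~al. Strassen attention, split VC dimension and
compositionality in transformers. arXiv:2501.19215, 2025.
\bibitem[Lee and Shraibman(2009)]{lee}
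T.~Lee and A.~Shraibman. An approximation algorithm for approximation rank.
\emph{CCC}, 2009.
\bibitem[Nisan and Szegedy(1994)]{nisan}
N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real
polynomials. \emph{Computational Complexity}, 4, 1994.
\bibitem[Opazo(2026)]{opazo}
V.~Opazo. Three tokens force exponential feature rank in nonnegative kernel
attention. arXiv:2608.11427, 2026.
\bibitem[Rajaraman et~al.(2026)]{rajaraman}
R.~Rajaraman, R.~Sundaram, and A.~Tesfaye. The head complexity of Boolean
functions in single-layer attention. arXiv:2609.04046, 2026.
\bibitem[Razborov(1987)]{razborov87}
A.~A. Razborov. Lower bounds on the size of bounded depth circuits over a
complete basis with logical addition. \emph{Mathematical Notes}, 41, 1987.
\bibitem[Razborov(2003)]{razborov03}
A.~A. Razborov. Quantum communication complexity of symmetric predicates.
\emph{Izvestiya: Mathematics}, 67, 2003.
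\bibitem[Razborov and Sherstov(2010)]{razborovsherstov}
A.~A. Razborov and A.~A. Sherstov. The sign-rank of $\mathrm{AC}^0$.
\emph{SIAM Journal on Computing}, 39, 2010.
\bibitem[Saff and Totik(1997)]{saff}
E.~B. Saff and V.~Totik. \emph{Logarithmic Potentials with External Fields}.
Springer, 1997.
\bibitem[Sherstov(2018)]{sherstov}
A.~A. Sherstov. Algorithmic polynomials. \emph{STOC}, 2018.
\bibitem[Ye et~al.(2026)]{ye}
X.~Ye, X.~He, C.~Liao, C.~Wu, and P.~Lu. A provable expressiveness hierarchy in
hybrid linear-full attention. arXiv:2602.01763, 2026.
\bibitem[Zweig and Bruna(2022)]{zweig}
A.~Zweig and J.~Bruna. Exponential separations in symmetric neural networks.
\emph{NeurIPS}, 2022.
\end{thebibliography}

\clearpage
\appendix

\section{Low rank permits few jumps: complete proofs}
\label{app:jumps}

Throughout the appendices, $c$ and $C$ denote positive absolute constants unless
a dependence is shown.

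\subsection{Jumps of a polynomial}

\begin{lemma}
\label{lem:poly}
Let $d,K$ be integers with $1\le d\le K/2$, and let $\Gamma\ge(4K)^8$. Let $M$
be positive and nonincreasing on $\{0,\ldots,4K\}$, and constant on
$\{K,\ldots,4K\}$. Let $Q$ be a real polynomial of degree at most $d$ with
$|Q|\le M$ on $\{0,\ldots,4K\}$. The number $J$ of integers $0\le t<K$ with
$|Q(t)|\ge\Gamma M(t+1)$ satisfies
\[
 J\le\frac{4d^2}{K\ln\Gamma}.
\]
\end{lemma}

\begin{proof}
Call these integers jumps, and assume $J\ge1$. For a set $T$ of $d+1$ integers
in $[0,4K]$, put
\[
 U(T)=\prod_{\substack{u,v\in T\\u<v}}(v-u)\Big/\prod_{u\in T}M(u).
\]
Let $U_w$ be the maximum of $U(T)$ over $T\subseteq\{0,\ldots,w\}$. We prove
\begin{equation}
 U_{w+1}\ge\Gamma^{J/4}U_w\quad(2K\le w<4K),
 \qquad U_{4K}\le6^{d^2}U_{2K}.
 \label{eq:fekete}
\end{equation}
Together these give $(KJ/2)\ln\Gamma\le d^2\ln6$, which proves the lemma.

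\paragraph{Compressing the nodes.}
Take any $T\subseteq\{0,\ldots,4K\}$. List its elements that are at least $K$ as
$v_0<v_1<\cdots$, and replace $v_i$ by $K+\lfloor(v_i-K)/6\rfloor+i$. The new
nodes lie in $[K,2K]$, so their weights $M$ are unchanged. Every pairwise
distance remains at least one sixth of its old value. There are
$d(d+1)/2\le d^2$ pairs, which proves the second inequality in
\eqref{eq:fekete}.

\paragraph{Properties of optimal nodes.}
Fix $2K\le w<4K$ and a set $T$ attaining $U_w$. Define
\[
 \omega(y)=\prod_{u\in T\setminus\{y\}}|y-u|,\qquad
 \theta=\min_{u\in T}\frac{\omega(u)}{M(u)}.
\]
Replacing $u\in T$ by $y\notin T$ multiplies the numerator of $U$ by
$\omega(y)/(|y-u|\omega(u))$. This is also the absolute value at $y$ of the
Lagrange basis polynomial of $u$. For integers in $[0,w]$, we obtain
\begin{align}
 \omega(y)/M(y)&\le w\theta &&\text{if }y\notin T,\label{eq:empty}\\
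 |Q(y)|&\le w\,\omega(y)/\theta &&\text{for all }y,\label{eq:lagrange}\\
 1/w\le\omega(y+1)/\omega(y)&\le w &&\text{if }y<w.\label{eq:neighbor}
\end{align}
Inequality \eqref{eq:empty} is optimality against replacing the node that
attains $\theta$. Inequality \eqref{eq:lagrange} follows from Lagrange
interpolation and $d+1\le w$ if $y\notin T$, and from $|Q|\le M$ if $y\in T$.
In \eqref{eq:neighbor}, the nodes below $y$ contribute a product of distinct
factors $(i+1)/i$ with $1\le i<w$. This product lies in $[1,w]$. The nodes above
$y+1$ contribute the reciprocal of such a product, and nodes at $y$ or $y+1$
contribute one.

At a jump $t$, Equation~\eqref{eq:lagrange} gives
\begin{equation}
 \omega(t)/M(t+1)\ge\theta\Gamma/w.
 \label{eq:at-jump}
\end{equation}
By \eqref{eq:neighbor}, $\omega(t+1)/M(t+1)\ge\theta\Gamma/w^2>w\theta$. Hence
\eqref{eq:empty} shows that $t+1\in T$ for every jump $t$.

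\paragraph{Crossing one jump.}
Fix a jump $t$. Some node $u$ contributes at least $|Q(t)|/(d+1)$, in absolute
value, to the Lagrange formula for $Q(t)$. If $t\in T$, this node is $t$.
Replace $u$ by $t$ and then add one to all nodes. Translation preserves
distances and does not increase any weight. The weight of the chosen node
changes from $M(u)$ to $M(t+1)$. Thus $U_{w+1}\ge(\Gamma/w)U_w$.

\paragraph{Crossing many jumps.}
For each jump $t$ other than the first, let $a(t)$ be the largest node that is
at most $t$. It exists and exceeds the preceding jump $t'$, because
$t'+1\in T$. The intervals $[a(t),t]$ are therefore disjoint. Move every $a(t)$
to $t$, and then add one to all nodes.

For $a\le a'<b\le b'$, we have
\[
 (b'-a')(b-a)-(b-a')(b'-a)=(a'-a)(b'-b)\ge0.
\]
Consequently, the simultaneous moves multiply the numerator of $U$ by at least
the product of the factors obtained by making each move alone. We bound each
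factor together with its change of weight. If $a(t)=t$, it is
$M(t)/M(t+1)\ge\Gamma$. If $a=a(t)<t$, then $a+1\notin T$. Equations
\eqref{eq:empty} and \eqref{eq:neighbor} and monotonicity of $M$ give
$\omega(a)/M(a)\le w^2\theta$. By \eqref{eq:at-jump}, the factor is
\[
 \frac{\omega(t)}{(t-a)\omega(a)}\cdot\frac{M(a)}{M(t+1)}\ge\frac{\Gamma}{w^4}.
\]
Using the better of the two constructions,
$U_{w+1}/U_w\ge(\Gamma/w^4)^{\max\{1,J-1\}}\ge\Gamma^{J/4}$.
\end{proof}

\subsection{The hard tokens}

Put $k=\lfloor m/3\rfloor$ and $K=\lfloor k/16\rfloor$. Encode each word in
$[3]^k$ by $k$ one-hot triples, padded with zeros. The overlap of two words is
their number of agreements. We also use the all-ones token, called the
\emph{filler}, which has overlap $k$ with every word.

Fix a query word $x$. The \emph{levels} are $t=0,\ldots,K-1$. Define
\[
 Y_t=\{y\in[3]^k:\ip xy=2t\},\qquad
 Y_{>t}=\{y\in[3]^k:\ip xy\ge2t+2\}.
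\]
For $f:[3]^k\to\R$, put $\|f\|_{>t}=\max_{Y_{>t}}|f|$. Say that $f$ has a
\emph{$\Gamma$-jump at level $t$} if
\[
 \E_{y\in Y_t}f(y)^2>\Gamma\,\|f\|_{>t}^2.
\]

\subsection{From rank to degree}

\begin{lemma}
\label{lem:rank}
Let $k$ be sufficiently large, $2\le r\le2^{ck}$, and $\Gamma\ge k^8$. Let
$\cF_1,\ldots,\cF_n$ be linear spaces of real functions on $[3]^k$, each of
dimension at most $r$. There is a query word $x$ for which at least $3n/4$
indices $j$ are \emph{regular}, meaning that every $f\in\cF_j$ satisfies:
\begin{enumerate}
\item[(i)] $\max|f|\le r\|f\|_{>K-1}$;
\item[(ii)] $f$ has a $\Gamma$-jump at no more than
$C(\log r)^2/(k\log\Gamma)$ levels.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to show that each fixed $j$ is regular with probability at least
$3/4$ for a uniform $x$.

\paragraph{Controlling all entries.}
Let $\rho=\dim\cF_j$. Choose words $z_1,\ldots,z_\rho$ that maximize the absolute
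determinant of the evaluations of a basis of $\cF_j$. Cramer's rule gives
$|f(y)|\le\sum_a|f(z_a)|$ for all $y$ and $f\in\cF_j$. Each $\ip x{z_a}$ is
binomial with mean $k/3$, and $2K\le k/8$. By Hoeffding's inequality, all the
$z_a$ lie in $Y_{>K-1}$ except with probability $re^{-k/12}\le1/8$. This
gives~(i).

\paragraph{Averaging over an overlap class.}
Use the uniform measure on $[3]^k$. Every function $g$ is an orthogonal sum of
components $g_I$, for $I\subseteq[k]$, where $g_I$ depends only on the
coordinates in $I$ and has mean zero in each of them. Put
$g^{=i}=\sum_{|I|=i}g_I$.

A uniform word of overlap $2t$ arises from $x$ by choosing a uniform set $A$ of
$k-2t$ coordinates and changing each to a random different symbol. Averaging
over such a change in a coordinate of $I$ multiplies $g_I$ by $-1/2$. Hence
\[
 \E_{\ip xy=2t}\,g(y)=\sum_{i=0}^k\lambda_i(t)g^{=i}(x),\qquad
 \lambda_i(t)=\E_A\prod_{a=1}^i\left(1-\tfrac32\one[a\in A]\right).
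\]
The probability that $A$ contains $l$ given coordinates is a polynomial of
degree $l$ in $t$. Thus $\lambda_i$ has degree at most $i$. For integers
$0\le t\le4K$ we have $|A|\ge k/2$, and Maclaurin's inequality for elementary
symmetric means gives
\[
 |\lambda_i(t)|\le\E_A\,2^{-|A\cap[i]|}
 \le\left(1-\frac{i}{2k}\right)^{|A|}\le e^{-i/4}.
\]

Products of two members of $\cF_j$ span a space of dimension at most $r^2$. Let
$(g_a)$ be an orthonormal basis of it. Then
$\E_x\sum_{a,i}g_a^{=i}(x)^2\le r^2$, so this sum is at most $8r^2$ except with
probability $1/8$. In that event, Cauchy--Schwarz gives
$|g^{=i}(x)|\le3r\|g\|_2$ for every $g$ in the space and every $i$.

\paragraph{Counting jumps.}
Assume both events. The zero function has no jumps. For $f\ne0$, use (i) to
normalize $\|f\|_{>K-1}=1$. Then $g=f^2$ has $\|g\|_2\le r^2$. Choose
$d=O(\log r)$ with $3r^3\sum_{i>d}e^{-i/4}\le1$. For small $c$ we have
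$d\le K/2$. The polynomial $Q(t)=\sum_{i\le d}\lambda_i(t)g^{=i}(x)$ is within
one of $\E_{\ip xy=2t}f(y)^2$ for $t=0,\ldots,4K$. Put
\[
 M(t)=2\max\bigl\{f(y)^2:\ip xy\ge2\min\{t,K\}\bigr\}\ge2.
\]
Then $|Q|\le M/2+1\le M$. At a $\Gamma$-jump of $f$, we have
$Q(t)\ge\Gamma M(t+1)/2-1\ge(\Gamma/4)M(t+1)$. Since $\Gamma/4\ge(4K)^8$,
Lemma~\ref{lem:poly} proves (ii).
\end{proof}

\section{Stabilizing a polynomial by fixing tokens}
\label{app:stable}

We use two classical facts. Markov's inequality states that a real polynomial of
degree at most $P$, bounded in absolute value by $A$ on an interval of length
$2l$, has derivative at most $P^2A/l$ there. The colorful Carath\'eodory theorem
\citep{barany} states that if a point of $\R^D$ lies in the convex hull of each
of $D+1$ sets, then one can choose an element of each set so that the point lies
in the convex hull of the chosen elements.

\begin{lemma}
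\label{lem:stable}
Let $D,P,\Lambda,N'$ be positive integers and $N\ge N'+(2DP\Lambda)^C$. Let
$V_1,\ldots,V_N\subset\R^D$ be finite sets containing $0$, and write
\[
 \cK(I)=\conv\bigcup_{j\in I}(V_j\cup-V_j).
\]
Let $p_1,\ldots,p_s$ be real polynomials on $\R^D$ whose degrees sum to at most
$P$. There are a set $I\subseteq[N]$ of size $N'$ and vectors $e_j\in V_j$, for
$j\notin I$, such that each $p_i$ is either identically zero or nowhere zero on
\[
 \sum_{j\notin I}e_j+\Lambda\cK(I).
\]
\end{lemma}

\begin{proof}
We first extract blocks of moves, each able to advance in every direction. We
then bound the polynomial by its values on attainable sums. Finally, a penalized
maximization finds an attainable sum near which the polynomial hardly changes.
The number of blocks is fixed in Step 3 and is $(2DP\Lambda)^{O(1)}$.

\paragraph{Step 1: blocks of moves.}
Keep a pool of unused indices, initially $[N]$. In one \emph{round}, choose
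linearly independent vectors from the sets $V_j$ of distinct pool indices.
Choose as many as possible and, subject to that, maximize the volume they span.
Remove their indices from the pool. By maximality and Cramer's rule, every
vector at a remaining index is a combination of the chosen vectors with
coefficients in $[-1,1]$.

The span of the vectors in the pool can shrink at most $D$ times. Among $D+1$
consecutive runs of rounds, one therefore has a constant span $E$. Use that run,
and let $I$ consist of any $N'$ indices left at its end. If $E=\{0\}$, then
$\cK(I)=\{0\}$ and the conclusion is trivial. Otherwise every round of the run
chooses a basis of $E$.

Divide the run into blocks of $2D(D+1)+1$ rounds. Let $\cK_b$ be $\cK$ of the
pool at the start of block $b$. Let $\|\cdot\|_b$ be the norm on $E$ with unit
ball $\cK_b$. These norms increase with $b$.

Let $(g_a)$ be the basis chosen in the last round of block $b$. Assign $D+1$
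earlier rounds of the block to each point $\pm g_a/D$, using different rounds
for different points. For each assigned round, the point lies in the convex hull
of that round's basis and its negative. The colorful Carath\'eodory theorem
selects one signed vector from each round so that the point lies in their convex
hull. Call the selected vectors \emph{moves}, and let $\mathcal M_b$ be the set
of moves in the block. Then
\begin{equation}
 \mathcal M_b\subseteq\cK_b,\qquad \cK_{b+1}\subseteq D^2\conv\mathcal M_b.
 \label{eq:moves}
\end{equation}

Different moves belong to different indices. If a move is $e$ with $e\in V_j$,
set $e_j=0$ by default, and make the move by changing $e_j$ to $e$. If it is
$-e$, set $e_j=e$ by default, and make the move by changing $e_j$ to $0$. Set all
other $e_j$ to zero, and let $z_0$ be the default sum. A \emph{selection}
$\sigma$ consists of at most one move from each block. Write $s(\sigma)$ for the
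sum of its moves and $|\sigma|$ for their number. Every $z_0+s(\sigma)$ has the
form $\sum_{j\notin I}e_j$ required by the lemma.

For $u\in E$, let $p(u)$ be the product of those $p_i(z_0+u)$ that do not vanish
identically on $E$. It is a nonzero polynomial of degree at most $P$. It suffices
to find $\sigma$ such that $p$ has no zero on $s(\sigma)+\Lambda\cK(I)$.

\paragraph{Step 2: a coarse growth bound.}
Let $\Sigma_d$ be the set of sums of selections within the first $d$ blocks. We
claim that every polynomial $q$ of degree at most $d$ on $E$ satisfies
\begin{equation}
 |q(s+u)|\le C_d(1+\|u\|_{d+1})^d\max_{\Sigma_d}|q|
 \qquad(s\in\Sigma_d,\ u\in E),
 \label{eq:coarse}
\end{equation}
where $C_0=1$ and $C_d=D^22^{d+2}(d+1)^{d-1}C_{d-1}$.

The case $d=0$ is immediate. For $d\ge1$, put $\mu=\max_{\Sigma_d}|q|$ and take
$e\in\mathcal M_d$. The difference $\Delta_eq(z)=q(z+e)-q(z)$ has degree at most
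$d-1$ and is bounded by $2\mu$ on $\Sigma_{d-1}$. Newton's formula gives
$\partial_eq=\sum_{i=1}^d(-1)^{i-1}\Delta_e^iq/i$. Also,
$|\Delta_e^iq(z)|\le2^{i-1}\max_{0\le a<i}|\Delta_eq(z+ae)|$. The induction
hypothesis and $\|e\|_d\le1$ yield
\[
 |\partial_eq(s+u)|\le2^{d+1}C_{d-1}\mu\,(d+\|u\|_d)^{d-1}
 \qquad(s\in\Sigma_{d-1},\ u\in E).
\]
By \eqref{eq:moves}, the derivative along any vector of $\cK_{d+1}$ obeys $D^2$
times this bound. Each point of $\Sigma_d$ is within $\|\cdot\|_d$-distance one
of $\Sigma_{d-1}$. Integrating from $s\in\Sigma_d$ to $s+u$ gives
\[
 |q(s+u)|\le\mu+D^22^{d+1}C_{d-1}\mu\,\|u\|_{d+1}(d+1+\|u\|_{d+1})^{d-1},
\]
which proves \eqref{eq:coarse}. Note that $\ln C_P=O(P^2\log(2DP))$.

In particular, $p$ does not vanish on all of $\Sigma_P$. Normalize it so that
$\max_{|\sigma|\le P}|p(s(\sigma))|=1$. For any $\sigma$, the value
$p(s(\sigma))$ is the sum of the mixed differences of $p$ at $0$ over subsets of
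$\sigma$ of size at most $P$. A difference of order $i$ has absolute value at
most $2^i$. Thus $|p(s(\sigma))|\le(1+2|\sigma|)^P$. Now apply
\eqref{eq:coarse} to the translate of $p$ by the moves of $\sigma$ outside the
first $P$ blocks. We obtain
\begin{equation}
 |p(s(\sigma)+u)|\le C_P(1+\|u\|_{P+1})^P(1+2P+2|\sigma|)^P.
 \label{eq:growth}
\end{equation}

\paragraph{Step 3: a penalized maximum.}
Put $\lambda=1/(8D^2P^4\Lambda)$ and $\eta=\lambda/(4D^2)$. For $b>P$, define
\[
 \Phi_b(\sigma,u)=\ln|p(s(\sigma)+u)|-\lambda\|u\|_b-\eta|\sigma|.
\]
For $0<\gamma\le1$ and $y\ge0$, we have $P\ln(1+y)-\gamma y\le P\ln(P/\gamma)$.
Hence \eqref{eq:growth} gives
\[
 \Phi_b(\sigma,u)\le A-\eta|\sigma|/2
\]
for a positive integer $A\le(2DP\Lambda)^{O(1)}$ that does not depend on the
number of blocks. The maximum $\Phi_b^*$ is attained, because $\Phi_b\to-\infty$
as $u\to\infty$. It is nonincreasing in $b$, and our normalization gives
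$\Phi_b^*\ge-\eta P\ge-1$. Every maximizer therefore has
\[
 |\sigma|<T:=2(A+1)/\eta+1.
\]
Take $P+1+(A+1)T$ blocks in each run. The construction then uses
$(2DP\Lambda)^{O(1)}$ indices, as allowed. Since $\Phi_b^*\in[-1,A]$, there are
$b'>P$ and $b=b'+T$ with $\Phi_{b'}^*\le\Phi_b^*+1$.

Let $(\sigma,u)$ maximize $\Phi_b$, and put $z=s(\sigma)+u$. For $v\in E$, the
inequality $\Phi_{b'}(\sigma,u+v)\le\Phi_b(\sigma,u)+1$ implies
\[
 |p(z+v)|\le\exp(1+\lambda\|v\|_{b'})\,|p(z)|.
\]
For $v\in\cK_{b'}$, the polynomial $g_v(\tau)=p(z+\tau v)/p(z)$ is thus bounded
by $\exp(2)<8$ on $|\tau|\le1/\lambda$. Two applications of Markov's inequality
give, on this interval,
\begin{equation}
 |g_v'|<8P^2\lambda,\qquad |g_v''|<8P^4\lambda^2.
 \label{eq:flat}
\end{equation}

We claim that $u=0$. Otherwise, differentiating $\Phi_b(\sigma,\tau u)$ at
$\tau=1$ gives $\partial_up(z)/p(z)=\lambda\|u\|_b$. Since $|\sigma|<T$, some
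block $b''\in[b',b)$ is unused by $\sigma$. By \eqref{eq:moves},
$u/\|u\|_b\in D^2\conv\mathcal M_{b''}$. Some move
$e\in\mathcal M_{b''}\subseteq\cK_{b'}$ therefore has $g_e'(0)\ge\lambda/D^2$.
By \eqref{eq:flat},
\[
 g_e(1)\ge1+\lambda/D^2-4P^4\lambda^2\ge1+2\eta.
\]
Adding $e$ to $\sigma$ increases $\Phi_b$ by at least $\ln(1+2\eta)-\eta>0$,
contradicting maximality.

Thus $z=s(\sigma)$. For $v\in\cK(I)\subseteq\cK_{b'}$, Equation~\eqref{eq:flat}
gives $|g_v(\Lambda)-1|<8P^2\lambda\Lambda\le1$. Hence $p(z+\Lambda v)\ne0$.
\end{proof}

\section{Attention lower bounds: complete proofs}

Each proof defines spaces $\cF_j$ from the key and value maps, independently of
the query. If their dimension bound $r$ exceeds $2^{ck}$, then
$\log r=\Omega(m)$ and no further argument about $r$ is needed. Otherwise we fix
the query $x$ given by Lemma~\ref{lem:rank}.

We then define when a source position is \emph{sharp} at a level, and show that
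at each level at most $n/4$ positions are not sharp. At each level at least
$n/2$ positions are then both regular and sharp. By averaging,
\begin{equation}
 \text{some regular position is sharp at $K/2$ or more levels.}
 \label{eq:position}
\end{equation}
For the orthogonality test we use only level zero, and obtain a regular position
that is sharp there.

\subsection{Affine layers}
\label{app:affine}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:heads}]
Put $\Gamma=\lfloor n^\gamma\rfloor$ for a small absolute $\gamma>0$, and take
$\delta\le\gamma/9$. Then $H\le\Gamma$ and $k^8\le\Gamma$. Let $\cF_j$ be spanned
by the coordinates of $\psi_{h,j}(y)-\psi_{h,j}(\text{filler})$ over all heads.
We may take $r=\max\{R,2\}$. Define
\[
 a_{j,h}(y)=\alpha_{h,j}(x,y)-\alpha_{h,j}(x,\text{filler}),
\]
so that $a_{j,h}\in\cF_j$. Call $j$ sharp at level $t$ if every $y\in Y_t$ has a
head $h$ with
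\begin{equation}
 |a_{j,h}(y)|>\Gamma\|a_{j,h}\|_{>t}.
 \label{eq:sharp}
\end{equation}

\paragraph{Most positions are sharp.}
Suppose that more than $n/4$ positions are not sharp at level $t$. For each of
them, let $y_j^*\in Y_t$ violate \eqref{eq:sharp} for all heads, and put
$V_j=\{0\}\cup\{(a_{j,h}(y))_h:y\in Y_{>t}\}\subset\R^H$. Place fillers at all
other positions. Each denominator is an affine function of the sum of the
vectors chosen from these sets. Apply Lemma~\ref{lem:stable} to these $H$
functions, with $N'=5H^2$ and $\Lambda=500H^3\Gamma$. The lemma needs at most
$\Gamma^{C}$ positions, which is below $n/4$ for small $\gamma$.

We obtain an input $X_\varnothing$ with fillers on a set $I$ of $5H^2$ positions,
and with every overlap at least $2t+2$. Its denominators are nonzero. They
therefore have no zero on the symmetric convex set given by the lemma, so
\[
 |Z_h(X_\varnothing)|>\Lambda\|a_{j,h}\|_{>t}\qquad(j\in I,\ h\in[H]).
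\]
For $A\subseteq I$, let $X_A$ have $y_j^*$ in place of the filler at each
$j\in A$. Then
\[
 \left|\frac{Z_h(X_A)}{Z_h(X_\varnothing)}-1\right|
 \le\frac{5H^2\Gamma}{\Lambda}=\frac1{100H}.
\]
Writing $F$ for the output \eqref{eq:affine}, put
\[
 G(A)=\bigl(F(X_A)-2t\bigr)\prod_{h=1}^H\frac{Z_h(X_A)}{Z_h(X_\varnothing)}.
\]
All numerators and denominators are affine in the indicators of membership in
$A$, so $G$ has degree at most $H$ in them. The product lies in $(0,1.02)$.
Correctness for Min-IP gives $G(\varnothing)>3/2$ and $|G(A)|\le0.51$ for
$A\ne\varnothing$. For the orthogonality test at $t=0$, it gives
$G(\varnothing)\ge2/3$ and $|G(A)|\le0.34$.

In either case, average $G(A)/G(\varnothing)$ over sets of each size. This gives
a univariate polynomial $g$ of degree at most $H$, with $g(0)=1$ and
$|g(i)|\le0.51$ for $i=1,\ldots,5H^2$. Let $\kappa=\max|g'|$ on $[0,5H^2]$. Then
$\kappa\ge0.49$, and the range of $g$ on this interval has length at most
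$1.51+\kappa$. Markov's inequality gives $\kappa\le(1.51+\kappa)/5$, so
$\kappa<0.38$. This is a contradiction.

\paragraph{Counting jumps.}
Take the position $j$ in \eqref{eq:position}. At each sharp level, one head
satisfies \eqref{eq:sharp} on at least a $1/H$ fraction of $Y_t$. Since
$\Gamma^2/H\ge\Gamma$, its function $a_{j,h}$ has a $\Gamma$-jump there. Some
head therefore has at least $\max\{1,K/(2H)\}$ jumps. Lemma~\ref{lem:rank}(ii)
gives
\[
 (\log r)^2=\Omega\bigl(m\log n\cdot\max\{1,m/H\}\bigr).
\]
For the orthogonality test, the single jump at level zero gives
$(\log r)^2=\Omega(m\log n)$.
\end{proof}

\subsection{Algebraic readouts}
\label{app:algebraic}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:mlp}]
Put $\Gamma=\lfloor n^\gamma\rfloor$ for a small $\gamma=\gamma(L)>0$, and take
$\delta\le\gamma/9$. Then $D,W,k^8\le\Gamma$. Let $\cF_j$ be spanned by the
coordinates of $\psi_{h,j}$ and $\psi_{h,j}\otimes v_{h,j}$, each minus its value
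at the filler. Its dimension is at most $r=RD$.

Let $a_j(y)\in\R^D$ be the change in $(S_h,Z_h)_h$ when $y$ replaces the filler
at position $j$. Its coordinates lie in $\cF_j$. At level $t$, put
$V_j=\{0\}\cup a_j(Y_{>t})$. Call $j$ sharp if
\[
 a_j(y)\notin\Gamma^2\cK(\{j\})\qquad\text{for every }y\in Y_t.
\]

\paragraph{Most positions are sharp.}
Append a layer that tests whether the output exceeds $2t+1/2$. This test returns
one if the minimum is at least $2t+2$, and zero if it equals $2t$. The same holds
for a model testing orthogonality when $t=0$.

Put $P_\ell=(W^2+1)^\ell$. Starting from $N_{L+1}=1$ and
$\Lambda_{L+1}=\Gamma^2$, define
\[
 N_\ell=N_{\ell+1}+\bigl\lceil(4DW^2P_\ell\Lambda_{\ell+1})^C\bigr\rceil,\qquad
 \Lambda_\ell=N_\ell+\Lambda_{\ell+1}\qquad(\ell=L,\ldots,0),
\]
with $C$ from Lemma~\ref{lem:stable}. Then $N_0\le\Gamma^{C_L}\le n/4$ for small
$\gamma$. Suppose that a set $I_0$ of $N_0$ positions contains no sharp position.
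Place fillers outside it.

We construct nested sets $I_\ell$ of size $N_\ell$. Tokens outside $I_\ell$ are
fixed, each to a filler or a member of $Y_{>t}$. Let $z_\ell\in\R^D$ be the
readout's input when $I_\ell$ holds fillers, and put
$\Omega_\ell=z_\ell+\Lambda_\ell\cK(I_\ell)$. We maintain the following property.
On $\Omega_\ell$, the input coordinates and all units in the first $\ell$ layers
are defined and equal rational functions with a common denominator $Q_\ell$.
This denominator has no zero on $\Omega_\ell$, and it and the numerators have
degree at most $P_\ell$. For $\ell=0$, take $Q_0=1$.

On $\Omega_\ell$, the polynomials $f,g$ of a unit in the next layer become
$\tilde f/Q_\ell^W$ and $\tilde g/Q_\ell^W$. Here $\tilde f,\tilde g$ are
polynomials on $\R^D$ of degree at most $WP_\ell$. Apply Lemma~\ref{lem:stable}
to all of them, translated by $z_\ell$, using the positions in $I_\ell$ and the
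parameters $N_{\ell+1},\Lambda_{\ell+1}$. Their degrees sum to at most
$2W^2P_\ell$. The lemma gives $I_{\ell+1}$ and tokens for the other positions.
Since $z_{\ell+1}\in z_\ell+N_\ell\cK(I_\ell)$, we have
$\Omega_{\ell+1}\subseteq\Omega_\ell$.

The set $\Omega_{\ell+1}$ is convex, so $Q_\ell$ and every $\tilde f,\tilde g$
have constant sign on it, possibly zero for the latter. All new indicator units
are therefore constant. A divisor $\tilde g$ is nonzero at $z_{\ell+1}$, which
comes from an input sequence, so it has no zero on $\Omega_{\ell+1}$. Let
$Q_{\ell+1}$ be $Q_\ell$ times the product of the divisors. All degrees are then
at most $(W^2+1)P_\ell$, which completes the induction.

At the end, $I_{L+1}=\{j\}$ and the appended test is constant on
$z_{L+1}+\Gamma^2\cK(\{j\})$. It equals one at $z_{L+1}$. Since $j$ is not sharp,
this set contains $z_{L+1}+a_j(y)$ for some $y\in Y_t$, where the test equals
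zero. This is a contradiction.

\paragraph{One sharp level forces a jump.}
Let $j$ be regular, and let $\rho\le\min\{D,r\}$ be the dimension of the span of
$a_j([3]^k)$. By Lemma~\ref{lem:rank}(i), a linear functional that vanishes on
$a_j(Y_{>K-1})$ vanishes on this whole span. Thus $a_j(Y_{>t})$ spans it for every
level $t$. Let $\Delta_t>0$ be the largest volume spanned by $\rho$ vectors of
$a_j(Y_{>t})$. Define $\Delta_{-1}$ in the same way using all words.

Suppose that $j$ is sharp at level $t$. Let $f_1(y),\ldots,f_\rho(y)$ be the
coordinates of $a_j(y)$ in a basis attaining $\Delta_t$. Then $f_i\in\cF_j$, and
Cramer's rule gives $\|f_i\|_{>t}\le1$. For $y\in Y_t$, sharpness gives
$\sum_i|f_i(y)|>\Gamma^2$, so some $|f_i(y)|$ exceeds $\Gamma$. One index $i$ has
this property on at least a $1/D$ fraction of $Y_t$. That function has a
$\Gamma$-jump. Lemma~\ref{lem:rank}(ii) now gives
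$\log r=\Omega_L(\sqrt{m\log n})$ for both tasks.

\paragraph{Many sharp levels force volume growth.}
Replacing the $i$th basis vector by $a_j(y)$ multiplies the volume by $|f_i(y)|$.
Hence $\Delta_{t-1}>\Gamma\Delta_t$ at every sharp level, while
$\Delta_{t-1}\ge\Delta_t$ always. In a basis attaining $\Delta_{K-1}$,
Lemma~\ref{lem:rank}(i) bounds all coordinates of all $a_j(y)$ by $r$. For the
position in \eqref{eq:position}, we get
\[
 \Gamma^{K/2}\le\Delta_{-1}/\Delta_{K-1}\le(\rho r)^\rho\le r^{2D}.
\]
Thus $\log r=\Omega_L(m(\log n)/D)$.

Finally, $\log R\ge\log r-\delta\log n$ and $\log n\le\sqrt{m\log n}\le m$. The
constants above depend on $\gamma$ but not on $\delta$. Taking $\delta$ small
transfers the bounds from $r$ to $R$.
\end{proof}

\subsection{Nearly one head per token}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(a)]
Use the functions $a_{j,h}$ of Appendix~\ref{app:affine}, and define sharpness by
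\eqref{eq:sharp} with $\Gamma_0=n^{\varepsilon/2}$ in place of $\Gamma$. Put
$q=\lceil2/\varepsilon\rceil$. Choose $x$ by applying Lemma~\ref{lem:rank}, with
$\Gamma=n$, to the spans of $q$-fold products from the spaces used there. These
spans have dimension at most $R^q$.

Fix a level $t$. Let $\rho_{h,j}$ be the maximum of $\alpha_{h,j}(x,\cdot)$ over
$Y_{>t}$ and the filler, and put $N=\lfloor n/(4H)\rfloor$. For each head in turn,
reserve the $N$ unreserved source positions with the largest $\rho_{h,j}$, and
place a maximizing token at each. Place fillers elsewhere. At most $n/4$
positions are reserved.

Suppose that an unreserved position $j$ is not sharp, with witness $y\in Y_t$.
Nonnegativity gives $\alpha_{h,j}(x,y)\le(\Gamma_0+1)\rho_{h,j}$ for each head.
The other positions carry weight at least $N\rho_{h,j}$. Thus position $j$ carries
at most a $(\Gamma_0+1)/N$ share of each head's weight, whether it holds $y$ or the
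filler. Inserting $y$ changes the output by at most
$4B(\Gamma_0+1)/N=O(n^{-\varepsilon/2})$. Either task requires a change of at
least $1/3$. So every unreserved position is sharp.

At a sharp level, some head satisfies
$\E_{Y_t}a_{j,h}^{2q}>(\Gamma_0^{2q}/H)\|a_{j,h}^q\|_{>t}^2$. Since
$\Gamma_0^{2q}/H\ge n$, the function $a_{j,h}^q$ has an $n$-jump. Counting jumps as
in Appendix~\ref{app:affine} gives the stated bounds for $q\log R$.
\end{proof}

\section{Constructions}

\subsection{Two standard tools}

\paragraph{A one-sided polynomial.}
For integers $1\le\ell\le N$, there is a polynomial $q=q_{N,\ell}$ of degree at
most $5\sqrt{N\ell}$ such that
\begin{equation}
 q(0)=1,\quad q\ge1\text{ on }(-\infty,0],\quad |q|\le1\text{ on }[0,N],\quad
 |q(i)|\le2^{1-\ell}\ \ (i\in[N]).
 \label{eq:q}
\end{equation}
Let $T_d$ be the Chebyshev polynomial of degree $d$. For $i\in[\ell]$, put
$d_i=\lceil\sqrt{N/i}\rceil$ and $\theta_i=(1-\cos(\pi/2d_i))/i\le2/N$. Put
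$d_0=\lceil\sqrt{N\ell}\rceil$, and set
\[
 q(u)=\frac{T_{d_0}(1+(\ell-u)/N)}{T_{d_0}(1+\ell/N)}
      \prod_{i=1}^\ell T_{d_i}(1-\theta_iu).
\]
Every factor has the first three properties in \eqref{eq:q}. The $i$th factor of
the product vanishes at $i$. On $[\ell,N]$, the leading factor has absolute value
at most $2^{1-\ell}$, because
$T_{d_0}(1+\ell/N)\ge\frac12(1+\sqrt{\ell/N})^{d_0}\ge2^{\ell-1}$. The degrees sum
to at most $3\sqrt{N\ell}+\ell+1$. The Chebyshev growth bound also gives
\begin{equation}
 |q(u)|\le(6|u|/N)^{\deg q}\le\exp\bigl(10|u|\sqrt{\ell/N}\bigr)
 \qquad(|u|\ge N).
 \label{eq:q-growth}
\end{equation}

\paragraph{From degree to rank.}
Suppose that $g$ has degree at most $d$ and $|g|\le A$ on $[0,m]$. For
$0<\epsilon\le A$, the matrix $g(\ip xy)$ is within $\epsilon$, entrywise, of a
matrix of rank at most
\begin{equation}
 2^{O(d+1)}\,m\,(A/\epsilon)^2.
 \label{eq:sampling}
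\end{equation}
Indeed, expanding in Chebyshev polynomials shows that the coefficients of $g$, as
a polynomial in $u/m$, have absolute sum $A'\le2^{O(d+1)}A$. The power
$(\ip xy/m)^i$ is the mean of $\prod_{l\le i}x_{a_l}\cdot\prod_{l\le i}y_{a_l}$
over independent uniform coordinates $a_l$. Hence $g(\ip xy)$ is the mean of a
random matrix of rank at most one with entries bounded by $A'$. By Hoeffding's
inequality and a union bound over $4^m$ entries, some average of
$O(1+m(A'/\epsilon)^2)$ samples has the required accuracy.

Below, $\ell=\lceil\log(100m^2n)\rceil=\Theta(\log n)$.

\subsection{One window for each head}
\label{app:upper-affine}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:heads}]
Put $b=\lceil m/H\rceil$. We need $\log R=O(\min\{m,\sqrt{mb\ell}\})$. If
$2b\ell>m$, use the softmax kernel of Section~\ref{sec:heads}, which has rank
$2^m$. Otherwise let $q=q_{m,2b\ell}$ and $\epsilon=2^{-b\ell}$. Use one head for
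each multiple $t$ of $b$ in $[0,m)$. Define
\[
 c_t(u)=\min\{b,\max\{0,u-t\}\},\qquad
 g_t(u)=\sum_{i=0}^{b-1}2^{-i\ell}\binom{u-t}{i}^2q(u-t-i)^2.
\]
Consider integers $u\in[0,m]$. Term $i$ vanishes for $t\le u<t+i$ and equals
$2^{-i\ell}$ at $u=t+i$. For $u>t+i$, it is at most
$4m^{2b}2^{-4b\ell}\le\epsilon/b$. Term zero is at least one for $u\le t$.

Approximate $g_t(\ip xy)$ within $\epsilon$ and add $2\epsilon$. The resulting
positive kernel satisfies, with $u=\ip xy$,
\[
 \alpha_t(x,y)\ge2^{-c_t(u)\ell}\ \text{ always},\qquad
 \alpha_t(x,y)\le5\cdot2^{-c_t(u)\ell}\ \text{ if }c_t(u)\ge1.
\]
The degree of $g_t$ is $O(\sqrt{mb\ell})$. By \eqref{eq:q-growth} and
$b\ell\le m$, its maximum on $[0,m]$ divided by $\epsilon$ is
$2^{O(\sqrt{mb\ell})}$. Equation~\eqref{eq:sampling} gives the required total rank.

Use one-hot values, and let coordinate $y$ of the readout vector be $c_t(\ip xy)$.
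Head $t$ then returns a weighted average of $c_t$ over the tokens. It exceeds
$c_t(\MinIP)$ by at most $5bn2^{-\ell}$. Since $\sum_tc_t(u)=u$, the sum of the
heads has error at most $10mn2^{-\ell}<1/2$.
\end{proof}

For $H\ge m$ we have $b=1$, and scalar values suffice. Give the sources value zero.
Give the query position value one and weight $1/(4m)$. Head $t$ then returns
$\one[\MinIP>t]$ within $1/(4m)$, and we add the $m$ heads.

\subsection{Sharing heads through an MLP}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:mlp}]
Write $u_j=\ip x{y_j}$, and give the query position weight zero. For
$t=0,\ldots,m-1$, we produce a linear combination of denominators that is within
$1/8$ of a quantity $G_t$ satisfying
\[
 G_t\ge1\ \text{ if }\MinIP\le t,\qquad 0\le G_t\le1/4\ \text{ otherwise}.
\]
Counting the combinations that are below $1/2$ gives the minimum exactly. Because
of the gap, each comparison can also be written as a difference of two ReLUs.

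If $\ell>m$ or $D<50\ell$, the required bound is $2^{O(m)}$. One head with kernel
$(4n)^{-\ip xy}$ gives $G_t=\sum_j(4n)^{t-u_j}$.

Otherwise put $N=\min\{m,\lfloor(D/50)^2/\ell\rfloor\}\ge\ell$ and $q=q_{N,\ell}$,
so that $\deg q\le D/10$. Define
\[
 d=\bigl\lceil42m\sqrt{\ell/N}\bigr\rceil,\qquad
 E(u)=\left(1-\frac{u}{2m}\right)^d,\qquad
 G_t=\sum_{j=1}^nq(u_j-t)^2\frac{E(u_j)}{E(t)}.
\]
A term with $u_j\le t$ is at least one. A term with $1\le u_j-t\le N$ is at most
$4^{1-\ell}$. If $s=u_j-t>N$, then \eqref{eq:q-growth} and
$E(u_j)/E(t)\le e^{-ds/2m}$ bound the term by
$\exp(-s\sqrt{\ell/N})\le e^{-\ell}$. So $G_t$ has the required property.

Every $G_t$ is a linear combination of the same sums
\[
 \sum_{j=1}^nE(u_j)(u_j/m)^i,\qquad 0\le i\le2\deg q.
\]
There are at most $D/2$ of them. The coefficients have absolute sum $2^{O(d)}$,
because $q(u-t)^2/E(t)$ has degree $O(d)$ and is at most $2^{O(d)}$ on $[0,m]$.
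Use one scalar-valued head for each sum, and approximate its kernel within
$2^{-Cd}/n$. Since $d\ge\ell$, Equation~\eqref{eq:sampling} gives
$\log R=O(d)=O(\sqrt{m\ell}+m\ell/D)$.
\end{proof}

\subsection{Many heads or a deep readout}

Write $z_a=x_ay_a$, so that $x$ and $y$ are orthogonal exactly when $z=0$. A
polynomial of degree $d$ in $z$ is a kernel of rank at most $(m+1)^d$.

\begin{proof}[Proof of Theorem~\ref{thm:limits}(b)]
For each $i=0,\ldots,\lceil\log m\rceil$, sample $O(\log n)$ sets
$A\subseteq[m]$, including each coordinate independently with probability
$2^{-i}$. Let $p(z)$ be the product of $1-\sum_{a\in A}z_a$ over all these sets.
Then $p(0)=1$. If $2^{i-1}<\|z\|_1\le2^i$, a set sampled at rate $2^{-i}$ contains
exactly one nonzero coordinate with probability at least $1/(2e)$. We may
therefore arrange that $p(z)\ne0$ with probability at most $1/(20n)$ for each
$z\ne0$.

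Give the sources kernel $p^2$ and value zero. Give the query position weight
$1/10$ and value one. If some source is orthogonal to $x$, the head returns at most
$1/11$. Otherwise it returns one with probability at least $0.95$, and it always
lies in $[0,1]$. Average $O(nm)$ independent heads. Hoeffding's inequality and a
union bound over $2^{(n+1)m}$ inputs give one choice that is correct everywhere.
Each kernel has degree $O(\log m\log n)$, so $\log R=O(\log^3n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(c)]
Let $p(z)$ be a product of $\ell$ factors $1+\sum_{a\in A}z_a$, with independent
uniform sets $A\subseteq[m]$. It is odd at $z=0$, and odd with probability
$2^{-\ell}$ at any other Boolean point. Sample $T=2n(m+1)$ such polynomials. For
$z\ne0$, the probability that at least $m+1$ of them are odd is at most
$(2en2^{-\ell})^{m+1}<2^{-m}$. Fix a sample in which this happens for no $z\ne0$.

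The map $w\mapsto3w^2-2w^3$ sends an integer congruent to $0$ or $1$ modulo $2^i$
to an integer with the same residue modulo $2^{2i}$. Apply it $O(\log\log n)$ times
to each polynomial, until the modulus $2^\kappa$ exceeds $nT$. Use the sum of the
resulting polynomials as the kernel, and give the query position weight zero. This
kernel has degree $(\log n)^{O(1)}$.

Modulo $2^\kappa$, the denominator counts the pairs of a source and a sampled
polynomial that is odd at that source. The count is at least $T$ if some source is
orthogonal, and at most $T/2$ otherwise. The denominator has $(\log n)^{O(1)}$
bits. The readout adds a multiple of $2^\kappa$ to make it positive, removes its
high bits one at a time by a comparison and a subtraction, and compares the residue
with $3T/4$.
\end{proof}

\end{document}
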